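\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\comp{\mathop{\rm comp}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}
\def\co{\mathop{\rm co}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The cost of here-and-now controls in convex stochastic dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the decision-hazard-decision format of stochastic control, the Bellman functions depend on the $N$-dimensional state but not on the $M$ controls chosen before the noise is observed. This paper shows that these controls can nevertheless raise the exponent in the cost of computing a Bellman function. We fix $N$ and $M$, assume convex Lipschitz costs, and count the single-scenario subproblems that a randomized black-box algorithm must solve to carry out one Bellman step with uniform accuracy $\epsilon$. When $M>N$, the optimal worst-case number is $\epsilon^{-\gamma+o(1)}$, where
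\[
\gamma=\max\Big\{2,\ \frac N2+\frac{M-1}{N+M-1}\Big\}.
\]
When $M\le1$, the exponent is $\max\{2,N/2\}$. When $2\le M\le N$, we give upper and lower bounds in which the terms added to $N/2$ differ by a factor of at most two. In particular, for $N\ge4$, one here-and-now control leaves the exponent unchanged while two increase it. The lower bounds hold for polyhedral costs and finitely many scenarios.
\end{abstract}

\noindent\textbf{Keywords.} Stochastic control, dynamic programming, convexity, oracle complexity

\medskip
\noindent\textbf{AMS subject classification codes.} 90C15, 90C39, 90C60, 52A27

\section{Introduction}

Given independent random variables $\xi_1,\ldots,\xi_T$, consider the problem
\begin{equation}\label{oc}
\text{minimize}\quad E\Big[\sum_{t=1}^TK_t(X_{t-1},U_{t-1},X_t,\xi_t)+J_T(X_T)\Big]
\end{equation}
over processes $(X,U)$ in $\reals^N\times\reals^M$ adapted to $(\xi_t)$. The functions $K_t(\cdot,\xi)$ and $J_T$ are convex. The {\em here-and-now} control $U_t$ is fixed before $\xi_{t+1}$ is seen. The state $X_{t+1}$ is chosen afterwards, together with any wait-and-see controls, which have been minimized out in $K_{t+1}$. This is the decision-hazard-decision format of Carpentier et al.\ \cite{ccdmt}, written as in Pennanen and Perkki\"o \cite[Section~4]{pp}. The hazard-decision format is the case $M=0$. The Bellman equations are
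\begin{equation}\label{be}
\begin{aligned}
\tilde Q_t(x,u,\xi)&=\inf_{x'}\{K_{t+1}(x,u,x',\xi)+J_{t+1}(x')\},\\
J_t(x)&=\inf_uE\tilde Q_t(x,u,\xi_{t+1}).
\end{aligned}
\end{equation}

A common way to handle $U_t$ is to append it to the state \cite{dow,svlv}, which gives Bellman functions of $N+M$ variables. The functions $J_t$ in \eqref{be} have only $N$. Existence and verification theorems for \eqref{be} are proved in \cite{pp}, where the reduction is motivated by the sensitivity of stochastic dual dynamic programming (SDDP) to the dimension. We ask how much the reduction can deliver. Does it remove $M$ from the exponent in the cost of computing $J_t$? The whole function $J_t$ is needed, for example, when usage values of energy storages are computed \cite{mp}. Our unit of cost is one evaluation of $\tilde Q_t$, that is, one single-scenario subproblem.

The complexity results for SDDP in \cite{fl,lan,lec,zs} count iterations in terms of the state dimension. They do not address the cost of the outer minimization in \eqref{be}, and the lower bounds of \cite{zs} concern a particular class of algorithms. A convex Lipschitz function of $N$ variables can be approximated to within $\epsilon$ by $O(\epsilon^{-N/2})$ cuts \cite{dud}. Solving a sampled two-stage problem for each cut takes about $\epsilon^{-N/2-2}$ subproblems. When there is no minimization over $u$, the task is one of parametric integration, where Heinrich and Sindambiwe \cite{hs} showed for smooth integrands that multilevel sampling avoids multiplying the two costs. We are not aware of earlier bounds that determine how the minimization over $u$ affects the exponent.

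This paper gives 1.\ a lower bound for all randomized black-box algorithms, with an exponent that depends on $M$, and 2.\ an algorithm whose exponent is at most $\max\{2,N/2+1\}$ for every fixed $M$. The exponents agree when $M>N$, which is the case where the reduction of \cite{pp} more than halves the dimension. They also agree when $M\le1$. For $2\le M\le N$, a gap remains in general.

Section~\ref{sec:main} states the two bounds. Section~\ref{sec:hide} reduces the lower bound to the construction of certain point sets. Sections~\ref{sec:cover} and~\ref{sec:est} develop the geometric and statistical tools for the upper bound. The proofs are completed in Section~\ref{sec:proofs}, and Section~\ref{sec:multi} returns to the multistage problem.

\section{Complexity of a Bellman step}\label{sec:main}

Fix $N\ge1$ and $M\ge0$, and write $n:=N+M$ and $z=(x,u)\in\reals^n$. An {\em instance} consists of a random variable $\xi$ and a function $F(z,\xi)$ that is measurable in $\xi$, convex and $1$-Lipschitz in $z\in\reals^n$, and satisfies $|F(0,\xi)|\le1$. The function $F$ plays the role of $\tilde Q_t$. Let
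\[
J(x):=\min_{u\in[0,1]^M}EF(x,u,\xi).
\]

A {\em call} returns the value and a subgradient of $F(\cdot,\xi)$ at $z$, where the algorithm chooses both $z$ and the scenario $\xi$. The selection of subgradients is part of the instance. An algorithm knows the distribution of $\xi$, may be adaptive and randomized, and is charged only for calls. Let $\comp(\epsilon)$ be the least number of calls with which some algorithm, on every instance, returns with probability at least $2/3$ a function within $\epsilon$ of $J$ on all of $[0,1]^N$.

Define $\overline\beta:=\underline\beta:=0$ if $M\le1$, and otherwise
\[
\overline\beta:=\frac{M-1}{N+M-1},\qquad
\underline\beta:=\begin{cases}\overline\beta&\text{if }M>N,\\[2pt]
\dfrac1{2\lceil N/(M-1)\rceil}&\text{if }2\le M\le N.\end{cases}
\]
In all cases, $\overline\beta/2\le\underline\beta\le\overline\beta<1$. The next two theorems are proved in Section~\ref{sec:proofs}.

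\begin{theorem}[Lower bound]\label{lower}
There is a $c=c(N,M)>0$ such that, for all small $\epsilon$,
\[
\comp(\epsilon)\ge c\,\epsilon^{-\max\{2,\,N/2+\underline\beta\}}.
\]
This remains true if $F$ is required to be polyhedral and $\xi$ to be uniform on a finite set.
\end{theorem}

\begin{theorem}[Upper bound]\label{upper}
For every $\kappa>0$, there is a $C=C(N,M,\kappa)$ such that, for all $\epsilon\in(0,1)$,
\[
\comp(\epsilon)\le C\epsilon^{-\max\{2,\,N/2+\overline\beta\}-\kappa}.
\]
The algorithm needs only independent samples of $\xi$ and values of $F$ at the sampled scenarios.
\end{theorem}

\begin{corollary}[Optimal exponent]
If $M>N$, then
\[
\lim_{\epsilon\searrow0}\frac{\log\comp(\epsilon)}{\log(1/\epsilon)}=\max\Big\{2,\ \frac N2+\frac{M-1}{N+M-1}\Big\}.
\]
If $M\le1$, the limit is $\max\{2,N/2\}$. If $N\ge4$, then $\comp(\epsilon)=\epsilon^{-N/2+o(1)}$ if and only if $M\le1$.
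\end{corollary}

Thus, for $M>N\ge4$, the here-and-now controls together cost at least as much as one additional state variable and less than two.

\begin{remark}\rm
The formula can be read as follows. About $\epsilon^{-N/2}$ values of $J$ have to be found. The corresponding minimizers can be spread over about $H^{-(n-1)/2}$ regions, on each of which $EF$ is affine up to an error $H$. A scenario of probability $\epsilon/H$ can hide an extra cost $H$ in any one region. The largest $H$ for which each minimizer has its own region is $\epsilon^{N/(n-1)}$, and searching all the regions then takes $\epsilon^{-N/2}H/\epsilon$ calls.
\end{remark}

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $N$ and $M$ unless stated otherwise.

\section{Costs hidden in a single scenario}\label{sec:hide}

The first lemma hides an extra cost near one of $k$ points. The left inequality in \eqref{slack} keeps the hiding places apart. The right one ensures that the controller gains nothing by moving away from the extra cost.

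\begin{lemma}\label{hide}
Let $k,m\ge2$ be integers and $H\in(0,1]$. For $i=1,\ldots,k$, let $z_i=(x_i,u_i)\in[0,1]^n$ and let $s_i$ be an $L$-Lipschitz affine function with $s_i(z_i)=0$. Assume that
\begin{equation}\label{slack}
2H-|x_i-x_j|^2\le s_i(z_j)\le(m-1)|x_i-x_j|^2\qquad\forall i\ne j.
\end{equation}
Then $\comp(cH/m)\ge km/3$ with $c=c(n,L)$, already for polyhedral instances with $m$ equally likely scenarios.
\end{lemma}

\begin{proof}
Define the affine functions $l_i(z):=|x|^2-|x-x_i|^2$ and $a_i:=l_i-s_i+H$, and let
\[
F_0:=\max\Big\{\max_i\Big(l_i+\frac{s_i}{m-1}\Big),\ \max_{i\ne j}\frac{a_i+a_j}2\Big\}.
\]
We have $a_i(z_i)=|x_i|^2+H$ and, by \eqref{slack}, $a_j(z_i)\le|x_i|^2-H$ for $j\ne i$. Together with the right inequality in \eqref{slack}, this gives $F_0(z_i)=|x_i|^2$. Thus, if $F=F_0$ in every scenario, then $J(x_i)\le|x_i|^2$ for all $i$.

Let $F^{ij}$ equal $\max\{F_0,a_i\}$ in scenario $j\in\{1,\ldots,m\}$ and $F_0$ in the others. Then
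\[
EF^{ij}\ge\frac{m-1}m\Big(l_i+\frac{s_i}{m-1}\Big)+\frac{a_i}m=l_i+\frac Hm,
\]
so $J(x_i)\ge|x_i|^2+H/m$. Hence no output has accuracy $H/(3m)$ for both $F_0$ and $F^{ij}$. All these functions become instances after division by a constant depending on $n$ and $L$.

The sets $A_i:=\{a_i>F_0\}$ are disjoint by the definition of $F_0$. Outside $A_i\times\{j\}$, the function $F^{ij}$ equals $F_0$, and we let it return the same subgradient. Run an algorithm with $q$ calls on $F_0$. For some $(i,j)$, the probability that it makes a call in $A_i\times\{j\}$ is at most $q/(km)$. Outside this event, its run on $F^{ij}$ is identical. Success on both instances therefore requires $2/3+2/3\le1+q/(km)$.
\end{proof}

It is convenient to construct the points on an integer scale.

\begin{lemma}\label{scale}
Let $M\ge2$ and $a\ge1$, and let $\rho,W\ge2$ be integers. Let $\mathcal X\subset[0,a\rho W]^N$ have $(\rho W)^N$ points. Let $v:\mathcal X\to[0,W]^{M-1}$, $\psi:\mathcal X\to[0,aW^2]$ and $g:\mathcal X\to\reals^N$, with $|g|\le aW/\rho$. Assume that
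\[
\sigma(p,p'):=(16N+1)|v(p')-v(p)|^2+\psi(p')-\psi(p)-g(p)\cdot(p'-p)
\]
satisfies
\begin{equation}\label{sigma}
1-a|p'-p|^2/\rho^2\le\sigma(p,p')\le a|p'-p|^2\qquad\forall p\ne p'.
\end{equation}
Then $\comp(c(\rho W)^{-2})\ge(\rho W)^N\rho^2/3$ with $c=c(n,a)$.
\end{lemma}

\begin{proof}
For $p\in\mathcal X$, define $z_p\in[0,1]^n$ by
\[
x_p:=\frac p{a\rho W},\qquad u_p:=\Big(\frac{v(p)}W,\ \frac{(16N+1)|v(p)|^2+\psi(p)}{((16N+1)M+a)W^2}\Big).
\]
Expanding the square shows that $\sigma(p,p')/(a^3W^2)=s_p(z_{p'})$ for an affine function $s_p$ whose gradient is bounded in terms of $n$ and $a$. Now \eqref{sigma} is \eqref{slack} with $H=1/(2a^3W^2)$ and $m=\rho^2+1$.
\end{proof}

\section{Covering the minimizers of a convex function}\label{sec:cover}

All simplices are $n$-dimensional. For a simplex $S$, let $tS$ be its dilation by $t$ about its barycenter $\bar z$, and call $\frac12S$ the {\em core} of $S$. Let $I_Sf$ be the affine function that agrees with $f$ at the vertices of $S$, and put
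\[
\Gamma_S(f):=(n+1)(I_Sf-f)(\bar z).
\]
The functional $\Gamma_S$ is linear. If $f$ is convex, then
\begin{equation}\label{gap}
0\le I_Sf-f\le\Gamma_S(f)\quad\text{on }S,
\end{equation}
because every $z\in S$ satisfies $\bar z=(z+nz')/(n+1)$ for some $z'\in S$.

Covering a ball by simplices with $\Gamma_S(f)\le H$ takes about $H^{-n/2}$ simplices when $f=|\cdot|^2$. This section shows that one dimension is saved if we only cover the points that nearly minimize $f$ along a given direction. The result is in the spirit of the cap coverings of Ewald, Larman and Rogers \cite{elr}. It uses Caffarelli's centered sections \cite{caf}, whose properties we collect first.

\begin{lemma}\label{sect}
Let $\varphi:\reals^d\to\reals$ be convex and superlinear with $\varphi(0)=0$. Let $H>0$ and $Z_p:=\{v\mid\varphi(v)-p\cdot v\le H\}$.
\begin{enumerate}
\item There is a $p_0$ such that $Z_{p_0}$ has barycenter $0$. In particular, $-Z_{p_0}\subset dZ_{p_0}$.
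\item If $|(p-p_0)\cdot v|\le H/2$ on $Z_{p_0}$, then $-Z_p\subset3dZ_p$.
\item If $-Z_p\subset aZ_p$, then $\varphi(v)-p\cdot v\ge-aH$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $p\mapsto\int(H+p\cdot v-\varphi(v))^+dv$ is finite and coercive, and its gradient is $\int_{Z_p}v\,dv$. Let $p_0$ be a minimizer. The inclusion in 1 is Minkowski's inequality for the barycenter.

Let $\|\cdot\|$ be the gauge of $Z_{p_0}$. By convexity, $\varphi(v)-p_0\cdot v$ is at most $H\|v\|$ when $\|v\|\le1$ and at least $H\|v\|$ when $\|v\|\ge1$. Under the assumption in 2, we thus have $\frac23Z_{p_0}\subset Z_p\subset2Z_{p_0}$, which gives 2. For 3, it suffices to take $v\in Z_p$ and write $0$ as a convex combination of $v$ and $-v/a\in Z_p$.
\end{proof}

\begin{lemma}[Covering lemma]\label{cover}
Let $n\ge2$, $L\ge1$, $H\in(0,1]$ and $\sigma\in\reals$. Let $f:\reals^n\to\reals$ be convex and $L$-Lipschitz, and let $e$ be a unit vector. The set
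\[
V:=\{z\mid|z|\le L,\ f(z+\tau e)\ge f(z)+\sigma\tau-H\ \ \forall\tau\in[-1,1]\}
\]
is covered by the cores of at most $CH^{-(n-1)/2}\log(2/H)$ simplices $S$ that have diameter at most $1$ and satisfy $\Gamma_S(f)\le CH$. Here $C=C(n,L)$.
\end{lemma}

\begin{proof}
Write $z=(w,t)$, where $t$ is the coordinate along $e$, and let $g(z):=f(z)+|w|^2+Ht^2$. Fix $z\in V$. We will place $z$ well inside a level set of $g$ minus a linear function, taken from a short list that does not depend on $z$.

{\em The slope along $e$.} Apply Lemma~\ref{sect} to $\varphi(\tau):=g(z+\tau e)-g(z)-\sigma\tau$. Then $Z_{p_0}=[-r,r]$ and $\varphi(\pm r)=H\pm p_0r$. Adding the two equations gives $Hr^2\le H\le Lr+Hr^2$, so $H/(L+1)\le r\le1$. Since $z\in V$, we have $\varphi(\pm r)\ge-(2L+1)H$, and so $|p_0|r\le2(L+1)H$. Consequently,
\[
|p_0|\le2(L+1)^2\quad\text{and}\quad\frac H{2r}\ge\max\Big\{\frac H2,\frac{|p_0|}{4(L+1)}\Big\}.
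\]
Part 2 of Lemma~\ref{sect} therefore applies to some $p$ in a fixed list of $C\log(2/H)$ numbers, formed by zero and two geometric progressions starting at $\pm H/2$. Put $s:=\sigma+p$.

{\em The other slopes.} The function $\bar g(w'):=\min_{t'}\{g(w',t')-st'\}$ is the sum of $|w'|^2$ and a convex $L$-Lipschitz function. Apply Lemma~\ref{sect} to $\varphi(v):=\bar g(w+v)-\bar g(w)$ with $d=n-1$, and denote the centering slope by $q_0$. Part 3 with $|v|=1$ gives $|q_0|\le C$. If $v\in Z_{q_0}$, then $-v/d\in Z_{q_0}$, and the convexity of $\varphi-|\cdot|^2$ gives $|v|^2\le dH$. Part 2 thus applies to some $q$ in a fixed grid of $CH^{-(n-1)/2}$ points.

{\em The level set.} Let $h(w',t'):=g(w',t')-q\cdot w'-st'$ and $\bar h:=\min_{t'}h(\cdot,t')$. Put $a:=3n$ and
\[
Z:=\{v\mid h(z+v)\le h(z)+H\},\qquad Z':=\{v'\mid\bar h(w+v')\le\bar h(w)+H\}.
\]
The two steps above and part 3 of Lemma~\ref{sect} give
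\[
-(Z\cap\reals e)\subset aZ,\qquad-Z'\subset aZ',\qquad h(z)\le\bar h(w)+aH\le\min h+2aH.
\]
If $\pi$ is the projection along $e$, convexity gives $Z'\subset\pi Z\subset(a+1)Z'$. For $v\in Z$, there is thus a $\tilde v\in a(a+1)Z$ with $\pi\tilde v=-\pi v$. Since $v+\tilde v\in CZ\cap\reals e$, we get $-v=\tilde v-(v+\tilde v)\in CZ$. Hence $-Z\subset CZ$.

The set $D:=\{h\le\min h+(2a+1)H\}$ depends only on $(s,q)$. It satisfies $z+Z\subset D\subset z+(2a+1)Z$, so
\begin{equation}\label{deep}
z+c(D-D)\subset D.
\end{equation}

{\em The simplices.} Because of the quadratic terms in $g$, the diameter of $D$ is at most $C$. By John's theorem, there is a simplex $S_0$ with barycenter $0$ and diameter at most $1$ such that $c'(D-D)\subset S_0\subset\frac c2(D-D)$, where $c'=c'(n,L)>0$. Cover $D$ by the cores of at most $C$ translates of $S_0$, and keep the translates contained in $D$. By \eqref{deep}, any translate containing $z$ is kept. Each kept translate $S$ has $\Gamma_S(f)\le\Gamma_S(h)\le CH$. Taking the union over all $(s,q)$ completes the proof.
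\end{proof}

\section{Estimation of interpolation errors}\label{sec:est}

For the upper bound we may assume $M\ge1$, adding an idle control if necessary. Replace $F$ by $F+2\dist(u,[0,1]^M)$ and let $Q:=EF$. Now $F$ is $3$-Lipschitz, $J$ is $1$-Lipschitz on $\reals^N$, and
\begin{equation}\label{pen}
J(x)=\min_{u\in\reals^M}Q(x,u),\qquad Q(x,u)\ge J(x)+\dist(u,[0,1]^M).
\end{equation}

A number $b\ge1$ and a ball $\mathcal B\subset\reals^n$, both depending only on $N$ and $M$, will be specified in Section~\ref{sec:proofs}. Fix a simplex $S_*$ whose core contains $\mathcal B$, and fix $\kappa>0$. The proof of Lemma~\ref{tree} chooses a constant $C_0=C_0(N,M)$ and then $R=R(N,M,\kappa)\ge2$. Constants in cost and probability estimates may depend on $\kappa$ from now on. Put
\[
B:=R^{(n-1)/2+\kappa},\qquad V_i:=\{z\in\mathcal B\mid Q(z)\le J(x)+R^{-i}\}.
\]
A {\em tree of depth $l$} consists of families $\mathcal S_0=\{S_*\},\mathcal S_1,\ldots,\mathcal S_l$ of simplices, called {\em cells}, with the following properties.
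\begin{itemize}
\item Each cell in $\mathcal S_{i+1}$ is contained in a parent in $\mathcal S_i$, and each cell has at most $B$ children.
\item $\Gamma_S(Q)\le C_0R^{-i}$ for all $S\in\mathcal S_i$.
\item The cores of the cells in $\mathcal S_i$ cover $V_i$.
\end{itemize}

A {\em test} is a pair $(z,S)$, where $S\subset S_*$ is any simplex and $z\in S_*\cap bS$. Its {\em points} are $z$ and the vertices of $S$. The test asks for $\Lambda Q$, where $\Lambda f:=f(z)-I_Sf(z)$. A tree lets many tests share their calls. The estimator below is a random truncation, an idea used in another form in \cite{rg}.

\begin{lemma}\label{est}
Suppose we are given a tree of depth $l$ and $k$ tests. Let $H:=R^{-l}$, $0<\eta\le\delta\le CH$ and $\lambda\ge1$. Call a test {\em regular} if its points lie in $\bigcup\mathcal S_l$ and $E|\Lambda F|\le\delta$. There is a procedure that makes at most
\[
C\lambda\frac\delta{\eta^2}\Big(kH+\sum_{i=0}^l(B/R)^i\Big)
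\]
calls in expectation and has the following property with probability at least $1-3ke^{-\lambda}$. Every regular test is answered, and every answer given is within $\eta\max\{1,E|\Lambda F|/\delta\}$ of $\Lambda Q$.
\end{lemma}

\begin{proof}
There are constants $a$ and $\bar\tau$ such that, for every test, the absolute values of the $n+2$ coefficients of $\Lambda$ sum to at most $a$, and $|\Lambda F|\le\bar\tau$. Let $\tau$ be uniform on $(0,\bar\tau)$ and independent of $\xi$, and define
\[
Y:=\bar\tau\,\mathrm{sign}(\Lambda F)\,1_{\{|\Lambda F|>\tau\}}.
\]
Then $EY=\Lambda Q$ and $EY^2=\bar\tau E|\Lambda F|$. Draw $m=\lceil C\lambda\delta/\eta^2\rceil$ independent copies of $(\xi,\tau)$, common to all tests. By Bernstein's inequality, the sample mean of $Y$ has the stated accuracy for a given test with probability at least $1-2e^{-\lambda}$. It remains to compute the values of $Y$.

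Fix a sample $(\xi,\tau)$. Call a cell $S$ {\em flat} if $\Gamma_S(F)\le\tau/(3a)$. Visit the root and, recursively, the children of every visited cell that is not flat. A visit evaluates $F$ at the vertices and the barycenter. Since $E\Gamma_S(F)=\Gamma_S(Q)$, a cell in $\mathcal S_i$ fails to be flat with probability at most $CR^{-i}$. The visits thus take at most $C\sum_{i\le l}(B/R)^i$ calls in expectation.

If each point of a test lies in a visited flat cell, then \eqref{gap} gives $\Lambda F$ to within $\tau/3$. If this approximation has absolute value at most $2\tau/3$, then $Y=0$. In all other cases, compute $Y$ directly with $n+2$ calls.

For a regular test, fix cells of $\mathcal S_l$ containing its points. If such a cell is flat, then the first flat cell on its path from the root is visited and contains it. A direct computation therefore requires that one of the fixed cells is not flat or that $|\Lambda F|>\tau/3$. This has probability at most $CH$.

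Abandon any test that needs more than $C'mH$ direct computations. Since $mH\ge c\lambda$, Chernoff's bound shows that, for a large enough constant $C'$, a regular test is abandoned with probability at most $e^{-\lambda}$. The direct computations take at most $CkmH$ calls in total.
\end{proof}

The algorithms below proceed in rounds, each with fresh samples. A round {\em fails} if its probabilistic guarantee is violated. Expected costs refer to the calls made up to the end of the first failed round, if there is one. We round all plain sample means to a fine grid. Every decision then depends on finitely-valued data, so no measurability questions arise.

\begin{lemma}\label{tree}
For $l\ge0$ and $\lambda\ge1$, a tree of depth $l$ can be constructed with failure probability at most $CB^le^{-\lambda}$ and at most $C\lambda(l+1)^4(R^{2l}+B^l)$ calls in expectation.
\end{lemma}

\begin{proof}
Let $\eta:=R^{-l}/(l+1)$. Along with $\mathcal S_i$, we keep estimates of $Q$ at the vertices of its cells, with errors at most $(i+1)\eta$. For $i=0$, use sample means of size $C\lambda/\eta^2$. We require $C_0\ge17$ to be large enough that $\Gamma_{S_*}(Q)\le C_0$ for all instances.

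Let $i<l$ and $z\in S\in\mathcal S_i$. By \eqref{gap}, the test $(z,S)$ is regular for the current tree with $\delta=C_0R^{-i}$. Add its answer to the interpolant of the estimates at the vertices of $S$. This estimates $Q(z)$ with error at most $(i+2)\eta\le R^{-i-1}$. We do so in two rounds, each covering all $S\in\mathcal S_i$. The first treats a net in $S$, and the second the vertices of the children of $S$, which we now define.

Use affine coordinates in which $S$ is regular, has inradius $8$ and is centered at $0$. Let $\theta:=1/(C_0R)$, and take a $\theta$-net of $S$ that includes its vertices. Choose a continuous convex $\hat Q$ on $S$ that satisfies $\Gamma_S(\hat Q)\le C_0R^{-i}$ and is within $R^{-i-1}$ of the estimates on the net. Such a function exists, since $Q$ is one.

Let $q$ and $\hat q$ be $Q$ and $\hat Q$ divided by $C_0R^{-i}$. They differ by at most $2\theta$ on the net. The convex functions $q-I_Sq$ and $\hat q-I_S\hat q$ take values in $[-1,0]$, so they are $1$-Lipschitz on $\frac78S$. It follows that $|q-\hat q|\le8\theta$ on $\frac34S$. Let $f$ be a convex $1$-Lipschitz function on $\reals^n$ that equals $\hat q-I_S\hat q$ on $\frac34S$.

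Let $e$ be the unit vector along which only the first control varies. If $z\in V_{i+1}\cap\frac12S$, then $q(z+\tau e)\ge q(z)-\theta$ for all $\tau$. Hence
\[
f(z+\tau e)\ge f(z)+\sigma\tau-17\theta\qquad\forall\tau\in[-1,1],
\]
where $-\sigma$ is the slope of $I_S\hat q$ along $e$. Apply Lemma~\ref{cover} with $H=17\theta$ and $L=8n$. The children of $S$ are the resulting simplices that meet $\frac12S$.

The children lie in $\frac34S$, and their cores cover $V_{i+1}\cap\frac12S$. Each child $S'$ has $\Gamma_{S'}(q)\le C_1\theta$, that is, $\Gamma_{S'}(Q)\le C_1R^{-i-1}$, where $C_1$ depends only on $n$. Take $C_0\ge C_1$. The number of children is at most $C(n)(C_0R)^{(n-1)/2}\log(C_0R)$, which is at most $B$ once $R$ is large enough.

Each of the two rounds has at most $CB^i$ tests. By Lemma~\ref{est}, their expected cost is at most
\[
C\lambda(l+1)^3R^{2l-i}\big(1+(B/R)^i\big)\le C\lambda(l+1)^3(R^{2l}+B^l).
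\]
Summing the costs and the failure probabilities over $i$ gives the claim.
\end{proof}

\section{Proofs of Theorems~\ref{lower} and \ref{upper}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{lower}]
Estimating the average of a sufficiently long list of numbers in $[0,1]$ to within $\epsilon$ requires $c\epsilon^{-2}$ queries \cite{ceg}. Taking $F$ constant in $z$ thus gives $\comp(\epsilon)\ge c\epsilon^{-2}$. Lemma~\ref{hide} with $m=2$, $s_i=0$, $u_i=0$ and the $x_i$ on a grid of mesh $\sqrt{2H}$ gives $\comp(\epsilon)\ge c\epsilon^{-N/2}$. This settles the case $M\le1$.

Let $M\ge2$. For each integer $k\ge2$, we construct data for Lemma~\ref{scale} with $a=a(N,M)$. The product $\rho W$ will be of the order of a fixed power of $k$, and $\rho$ will be of order $(\rho W)^{\underline\beta}$. The theorem then follows from the monotonicity of $\comp$. We write $\Delta$ for the difference between quantities attached to $p'$ and to $p$.

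{\em The case $M>N$.} Let $q:=\lfloor k^{(M-1-N)/N}\rfloor$, $W:=k$ and $\rho:=qk$. Fix an injection $\iota$ from $\{0,\ldots,q-1\}^N$ to $\{0,\ldots,k-1\}^{M-1-N}$. Let $\mathcal X$ consist of the points
\[
p=2k\alpha+j,\qquad\alpha\in\{0,\ldots,qk-1\}^N,\quad j\in\{0,\ldots,k-1\}^N.
\]
Put $v(p):=(j,\iota(\alpha\bmod q))$, $\psi:=0$ and $g:=0$.

If $\Delta\alpha=0$, then $|\Delta v|=|\Delta p|$. Otherwise $|\Delta p|\ge k$ and $|\Delta v|\le\sqrt Mk$. This gives the right inequality in \eqref{sigma}. If $\Delta v\ne0$, then $\sigma\ge1$. If $\Delta v=0$ and $p\ne p'$, then $|\Delta p|\ge2qk=2\rho$. This gives the left inequality. Finally, $\rho$ is of order $k^{(M-1)/N}$ and $\rho W$ is of order $k^{(N+M-1)/N}$, as required.

{\em The case $2\le M\le N$.} Here several state variables share one control, each at its own scale. Let $d:=\lceil N/(M-1)\rceil$. Split the $N$ coordinates into $M-1$ groups of size at most $d$, and give the coordinates of each group distinct {\em types} in $\{1,\ldots,d\}$. Define
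\[
k_1:=k,\quad k_i:=k^2\ (i\ge2),\quad P_1:=1,\quad P_{i+1}:=2k_iP_i,\quad W:=P_{d+1},\quad\rho:=k.
\]
Then $\rho W=2^dk^{2d}$, so $\rho$ has the required order. Let $\mathcal X$ be the product set in which a coordinate of type $i$ takes the $\rho W$ values
\[
4k_iP_i\alpha+2P_ij+r,\qquad0\le\alpha<\frac{\rho W}{k_iP_i},\quad0\le j<k_i,\quad0\le r<P_i,
\]
with $\alpha,j,r$ integers. Each group defines one component of $v$, namely the sum of $P_ij$ over its coordinates. Let $\psi$ be the sum of $r^2$ over all coordinates, and let $g$ have the components $2r$.

By induction, $\sum_{i'<i}P_{i'}(k_{i'}-1)\le P_i/2$. This gives the size condition on $v$ in Lemma~\ref{scale}, and those on $\mathcal X$, $\psi$ and $g$ are immediate. Considering the largest type in a group with $\Delta j\ne0$, we also get
\begin{equation}\label{digits}
P_i|\Delta j|\le2|\Delta v|
\end{equation}
for every coordinate, where $i$ is its type.

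Consider one coordinate, of type $i$, and let $y$ be the corresponding component of $\Delta p$. Its contribution to $\Delta\psi-g(p)\cdot\Delta p$ is $(\Delta r)^2-t$, where
\[
t:=2r(y-\Delta r),\qquad y-\Delta r=2P_i(2k_i\Delta\alpha+\Delta j).
\]
If $\Delta\alpha=\Delta j=0$, then $t=0$ and $y=\Delta r$. Otherwise, $|y|\ge|y-\Delta r|/2\ge P_i\max\{1,|\Delta j|\}$ and $|t|\le4P_i|y|$. In both cases $P_i|\Delta j|\le|y|$, $|\Delta r|\le|y|$ and $|t|\le4y^2$. This proves the right inequality in \eqref{sigma}.

For the left inequality, note that $t=0$ when $i=1$. Let $i\ge2$. If $\Delta\alpha=0$, then $|t|\le4P_i^2|\Delta j|\le16|\Delta v|^2$ by \eqref{digits}. If $\Delta\alpha\ne0$, then $|y|\ge k^2P_i$, so $|t|\le4y^2/k^2$. Summing over the coordinates gives
\[
\sigma(p,p')\ge|\Delta v|^2+\sum(\Delta r)^2-4|\Delta p|^2/k^2.
\]
The first two terms are nonnegative integers. If both vanish and $p\ne p'$, then every $\Delta j$ is zero by \eqref{digits}, so some $\Delta\alpha$ is nonzero and $|\Delta p|\ge k$. In all cases, $\sigma\ge1-5|\Delta p|^2/\rho^2$.
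\end{proof}

The upper bound estimates the Moreau envelope of $J$ on a grid, which is the functional form of Dudley's construction \cite{dud}. As in \cite{hs}, finer grids use fewer samples.

\begin{proof}[Proof of Theorem~\ref{upper}]
We use the setting of Section~\ref{sec:est}. For $y\in[-1,2]^N$, let
\[
\mu(y):=\min_z\{Q(z)+\tfrac12|x-y|^2\},\qquad G_y(z):=Q(z)+\tfrac12|x-y|^2-\mu(y),
\]
and let $z_y=(x_y,u_y)$ be a minimizer. Then $(y-x_y,0)\in\partial Q(z_y)$ and $|y-x_y|\le1$.

Subdifferentiation commutes with expectation for finite convex integrands with finite expectation \cite{rw}. There is thus a measurable $g(\xi)\in\partial F(z_y,\xi)$ with mean $(y-x_y,0)$. The function $F(z,\xi)-F(z_y,\xi)-g(\xi)\cdot(z-z_y)$ is nonnegative and has mean $G_y(z)-\frac12|x-x_y|^2$. Since $\Lambda$ vanishes on affine functions, every test $(z,S)$ satisfies
\begin{equation}\label{var}
E|\Lambda F|\le C\big(G_y(z)+\max_SG_y\big).
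\end{equation}
We also have
\begin{gather}
G_y(z)\ge\max\{Q(z)-J(x),\ \tfrac12|x-x_y|^2\},\label{g1}\\
G_{y'}\le2G_y+|y-y'|^2,\label{g2}\\
\{G_y\le t\delta\}-z_y\subset t(\{G_y\le\delta\}-z_y)\qquad\forall t\ge1,\ \delta>0.\label{g3}
\end{gather}
Here \eqref{g1} follows from the above and from $\mu(y)\le J(x)+\frac12|x-y|^2$, and \eqref{g3} is convexity. For \eqref{g2}, note that $G_{y'}$ equals $G_y(z)-(y'-y)\cdot(x-x_y)$ minus its minimum, and that $|(y'-y)\cdot(x-x_y)|\le G_y(z)+\frac12|y-y'|^2$.

{\em Frames.} Let $\delta_j:=4^{-j}$, and let $\mathcal Y_j$ be the set of centers of the $2^{jN}$ dyadic subcubes of $[-1,2]^N$ of generation $j$. Such a cube has squared diameter $9N\delta_j$. Let $j_*$ be the least $j$ with $(9N+1)\delta_j\le\epsilon$, and put $\eta:=c\delta_{j_*}/(j_*+2)$ with $c$ small.

A {\em frame} for $y\in\mathcal Y_j$ is a simplex $S_y$ with
\[
S_y\subset\{G_y\le\delta_j\}\subset8(n+1)(n+2)S_y.
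\]
In round $j=0,\ldots,j_*$, we find for each $y\in\mathcal Y_j$ a frame, estimates of $Q$ at its vertices, and an estimate of $\mu(y)$.

By \eqref{pen} and \eqref{g1}, there is a fixed simplex $S_\emptyset$ that contains $\{G_y\le1\}$ for all $y$ and all instances. Estimate $Q$ at its vertices to within $\eta$ by sample means. The {\em predecessor} of $y\in\mathcal Y_j$ is $S_\emptyset$ if $j=0$, and the frame of the parent cube otherwise. By \eqref{g2} and \eqref{g3}, there is a $b=b(N,M)\ge1$ such that the predecessor $S$ satisfies
\begin{equation}\label{pred}
G_y\le b\delta_j\ \text{ on }S\qquad\text{and}\qquad\{G_y\le\delta_j\}\subset bS.
\end{equation}
The inclusion also holds for $S_\emptyset$ and for the frame of any earlier ancestor $y'\in\mathcal Y_i$, since $G_{y'}\le(2+9N)\delta_i$ on $\{G_y\le\delta_j\}$. Let $\mathcal B$ be a ball that contains $bS$ for every simplex $S\subset S_\emptyset$. This specifies the data left open in Section~\ref{sec:est}.

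{\em The tests of round $j$.} Write $\delta:=\delta_j$. Let $l_j$ be the largest $l\ge0$ with $R^{-l}\ge b\delta^{N/(n-1)}$, or zero if there is none. Then $H:=R^{-l_j}$ satisfies
\begin{equation}\label{H}
\delta\le\delta^{N/(n-1)}\le H\le C\delta^{N/(n-1)},\qquad B^{l_j}\le\delta^{-N/2-\kappa}.
\end{equation}
A tree of depth $l_{j_*}$ is constructed at the outset by Lemma~\ref{tree}. Round $j$ uses its truncation at depth $l_j$.

Let $y\in\mathcal Y_j$ have predecessor $S$, and use affine coordinates in which $S$ is regular with inradius $1$. By \eqref{pred} and \eqref{g3}, the set $D:=\{G_y\le\delta/4\}\subset bS$ contains a ball of radius $r:=1/(4b)$. Let $\mathcal L$ be an $r/4$-net of $bS$ with at most $C$ points. Submit the tests $(z,S)$, $z\in\mathcal L$, for all $y\in\mathcal Y_j$ together, to Lemma~\ref{est} with parameters $C\delta$ and $\eta$.

The tests with $G_y(z)\le\delta$ are regular. Indeed, \eqref{var} and \eqref{pred} give $E|\Lambda F|\le C\delta$. If $l_j>0$, their points lie in $V_{l_j}$ by \eqref{g1}, and if $l_j=0$, they lie in the root. For each answered test, let $\tilde Q(z)$ be the answer plus the affine interpolant of the estimates at the vertices of $S$. We claim that
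\begin{equation}\label{err}
|\tilde Q(z)-Q(z)|\le(\delta+G_y(z))/20.
\end{equation}

The vertices of each frame will be chosen among the points $z$ of regular tests, with $\tilde Q(z)$ as their estimates. Interpolation reproduces affine functions. By induction, the error of the interpolant on $S$ is therefore a sum of at most $j+1$ affine functions, one for each simplex in the chain from $S_\emptyset$ to $S$. Each is bounded by $\eta$ on its own simplex $S'$. By the sentence following \eqref{pred}, $S\subset bS'$, so $bS\subset CS'$. The sum is thus at most $C(j+1)\eta$ in absolute value on $bS$. The error of the answer is at most $C\eta(1+G_y(z)/\delta)$ by \eqref{var}. The choice of $\eta$ now gives \eqref{err}.

{\em The new frame.} Let $\tilde\mu(y)$ be the minimum of $\tilde Q(z)+\frac12|x-y|^2$ over the answered $z\in\mathcal L$. Let $A$ be the set of answered points whose value is within $\delta/2$ of this minimum. Since $D\cap\mathcal L\ne\emptyset$, \eqref{err} gives
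\[
-\frac\delta{20}\le\tilde\mu(y)-\mu(y)\le\frac{5\delta}{16},\qquad D\cap\mathcal L\subset A\subset\{G_y\le\delta\}.
\]

Shrink $D$ by the factor $1/2$ about the center of the ball of radius $r$, and let $z$ lie in the shrunken set. The ball of radius $r/2$ about $z$ lies in $D$, and each of its closed half-balls contains a point of $\mathcal L$. By separation, $z\in\co A$.

Let $S_y$ be a simplex of maximal volume with vertices in $A$. By maximality, the barycentric coordinates of the points of $A$ lie in $[-1,1]$, so $\co A\subset(n+2)S_y$. By \eqref{g3}, the set $\{G_y\le\delta\}$ then lies in a translate of $8(n+2)S_y$. Since it contains the barycenter of $S_y$, it lies in $8(n+1)(n+2)S_y$. Thus $S_y$ is a frame.

{\em The output.} Return
\[
\tilde J(x):=\max_{y\in\mathcal Y_{j_*}}\{\tilde\mu(y)-\tfrac12|x-y|^2\}.
\]
Since $\mu(y)\le J(x)+\frac12|x-y|^2$, we have $\tilde J\le J+\delta_{j_*}$. Given $x\in[0,1]^N$, take $y'\in x+\partial J(x)\subset[-1,2]^N$ and $z=(x,u)$ with $Q(z)=J(x)$. Then $G_{y'}(z)=0$. If $y\in\mathcal Y_{j_*}$ is the center of a cube containing $y'$, then \eqref{g2} gives
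\[
J(x)+\tfrac12|x-y|^2-\mu(y)=G_y(z)\le9N\delta_{j_*}.
\]
Hence $|\tilde J-J|\le\epsilon$ on $[0,1]^N$.

{\em The cost.} The number of tests is polynomial in $1/\epsilon$. With $\lambda=C\log(2/\epsilon)$, the probability that some round fails is at most $1/6$. In the following bounds we omit constants and powers of $\log(2/\epsilon)$.

By Lemma~\ref{tree} and \eqref{H}, the tree and the initial sample means cost $\epsilon^{-2}+\epsilon^{-N/2-\kappa}$. Round $j$ has at most $C\delta^{-N/2}$ tests. By Lemma~\ref{est}, \eqref{H} and the identity $N/(n-1)=1-\overline\beta$, it costs
\[
\frac\delta{\epsilon^2}\big(1+\delta^{1-\overline\beta-N/2-\kappa}\big).
\]
As $c\epsilon\le\delta\le1$, each of these costs is at most $C\epsilon^{-\max\{2,N/2+\overline\beta\}-\kappa}$.

Stop the algorithm if a step is undefined or if the number of calls reaches six times the resulting bound on the expected total. By Markov's inequality, the algorithm still succeeds with probability at least $2/3$. Since $\kappa>0$ was arbitrary, the logarithms can be absorbed.
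\end{proof}

\section{Multistage problems}\label{sec:multi}

Theorem~\ref{upper} can be applied to \eqref{be} one stage at a time. A call now means solving the first minimization in \eqref{be}, for one $(x,u,\xi)$, with $J_{t+1}$ replaced by a known convex approximation.

\begin{corollary}
Restrict the states in \eqref{oc} to $[0,1]^N$ and the controls to $[0,1]^M$. Assume that each $K_t$ is measurable in $\xi$, continuous and convex on $\reals^n\times[0,1]^N$, and $1$-Lipschitz in $(x,u)$, with $|K_t(0,0,x',\xi)|\le1$. Let $J_T$ be a given continuous convex function. For every $\kappa>0$ and $\epsilon\in(0,1)$, all the functions $J_t$ can be approximated to within $\epsilon$ on $[0,1]^N$, with probability at least $2/3$, using at most
\[
C(N,M,\kappa)\,T\,(T/\epsilon)^{\max\{2,\,N/2+\overline\beta\}+\kappa}
\]
calls.
\end{corollary}

\begin{proof}
Let $\hat J_T:=J_T$. Given a continuous convex $\hat J_{t+1}$ on $[0,1]^N$, the function
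\[
F(x,u,\xi):=\min_{x'}\{K_{t+1}(x,u,x',\xi)+\hat J_{t+1}(x')\}-\min\hat J_{t+1}
\]
defines an instance. Run the algorithm of Theorem~\ref{upper} independently $C\log(2T)$ times with accuracy $\epsilon/(2T)$. The pointwise median of the outputs has this accuracy with probability at least $1-1/(3T)$. In that case there is a continuous convex function within $\epsilon/(2T)$ of the median. Let $\hat J_t$ be such a function plus $\min\hat J_{t+1}$. The Bellman step is nonexpansive in the uniform norm, so the errors add up to at most $\epsilon$. The logarithm is absorbed by adjusting $\kappa$.
\end{proof}

The instances in Theorem~\ref{lower} are one-period linear programs, since a polyhedral $F$ is the optimum value of a linear program with one wait-and-see variable. The theorem therefore limits every implementation of the SDDP method of \cite[Section~6]{pp} that learns about the scenario subproblems only through their values and subgradients and is required to approximate the Bellman function uniformly. It does not cover methods that inspect the coefficients of the subproblems, nor the easier task of finding the optimum value at one initial state. Theorem~\ref{upper}, for its part, bounds the number of calls and not the remaining arithmetic.

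\end{document}
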